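# Complete Free-Lunch Learning: Exact Recovery of Typical Memories in Networks with Binary Synapses

Claude

*Autonomous unpublished manuscript*

**Someone who revises a little of a forgotten language may find that much more of it returns. In linear networks with random inputs this effect, free-lunch learning (FLL), is only proportional: relearning 1% of the stored associations removes at most 1% of the expected error on the others. We prove that with binary synapses FLL can be complete. We assume that the relearned associations are random and that the stored weights are sampled from those that fit the data, a step that is not known to be efficient. With high probability, (1) in any network that is distributed in a precise sense, relearning an arbitrarily small fixed number of associations per synapse restores every weight exactly, whichever synapses were reversed, provided that their proportion is below a small constant; (2) for gaussian inputs and a fixed number of nondegenerate threshold units feeding a fixed readout, a form of the perceptron rule does this in polynomial time; (3) in one family of such networks, which stores almost one association per synapse, noise takes recall almost to chance and relearning an arbitrarily small fraction makes it perfect; and (4) if the same networks have continuous gaussian weights, no relearning rule can do so.**

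## 1 Introduction

Relearning some forgotten associations can bring back others that are not practiced. The effect has been seen in simulated networks (Hinton & Plaut, 1987) and in people (Stone, Hunkin, & Hornby, 2001). A similar protocol is now used to test whether language models have really unlearned facts (Deeb & Roger, 2024).

Stone and Jupp (2007) analyzed this *free-lunch learning* (FLL) in a linear network with $n$ weights. Two sets of associations, $A_1$ and $A_2$, are learned, the weights are perturbed by isotropic noise, and only the $n_2$ associations in $A_2$ are relearned. They proved that this removes a fraction $n_2/n$ of the expected error on $A_1$. They suggested that FLL is a general property of distributed representations, but left nonlinear networks open.

Under their law, a little relearning buys only a little recovery. We ask whether a small part of a memory can bring back the whole of it, even when the associations are unrelated to one another. We show that it can, and that the answer depends on whether synapses are discrete.

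**1.1 The Geometry of Complete Recovery.** In a linear network, relearning projects the weight vector onto a subspace of dimension $n-n_2$. Any noise within that subspace survives.

Now consider a threshold unit whose weights are $\pm1$, so that the weight vector is a corner of a cube. Reversing a small fraction $\delta$ of the synapses turns the vector through an angle of about $2\sqrt\delta$, and a random input detects the change with probability of order $\sqrt\delta$. There are at most $\exp\{n\delta\log(e/\delta)\}$ corners at this distance. Since $\sqrt\delta$ is much larger than $\delta\log(e/\delta)$, a number of random inputs equal to any fixed fraction of $n$ should rule out all sufficiently near corners.

This picture leaves two difficulties. First, the weights were chosen to fit $A_2$, so $A_2$ is not an independent test of them. We use a correlation inequality, following Gong and Li (2026), to show that it is at least as good as an independent test of half the size. Second, finding the right corner is an integer program, and with hidden units we do not even know which unit caused an error. We give a rule that solves both parts of this search problem and halves the number of wrong synapses in each round.

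## 2 Methods

A network with weight vector $\mathbf w$ gives a response $f_{\mathbf w}(\mathbf x)\in\{-1,1\}$ to an input $\mathbf x$. Except in theorem 4, $\mathbf w\in\{-1,1\}^n$. A *random association* $(\mathbf x,d)$ consists of an input drawn from a fixed distribution and an independent target $d=\pm1$, each sign having probability $1/2$. The network *stores* it if $f_{\mathbf w}(\mathbf x)=d$. Put

$$\theta(\mathbf w,\mathbf w')=P_{\mathbf x}\big(f_{\mathbf w}(\mathbf x)\ne f_{\mathbf w'}(\mathbf x)\big).$$

**Learning.** The set $A_2$ consists of $n_2$ independent random associations. The set $A_1$, of size $n_1$, is independent of $A_2$ and otherwise arbitrary. We call $A_1$ random if it too consists of independent random associations.

Fix a prior distribution $\pi$ on weight vectors, and let $Z$ be the prior probability of those that store $A=A_1\cup A_2$. If $Z>0$, storage *succeeds*, and $\mathbf w_0$ is drawn from $\pi$ conditioned on storing $A$. For uniform $\pi$, this is the typical solution studied since Gardner (1988).

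**Forgetting and Relearning.** Forgetting replaces $\mathbf w_0$ by a vector $\mathbf w_1$ in which some synapses are reversed. Relearning computes $\mathbf w_2$ from $\mathbf w_1$ and $A_2$, with no access to the inputs or targets of $A_1$. FLL is *complete* if $\mathbf w_2=\mathbf w_0$, in which case every association in $A_1$ is recalled.

*Minimal-change relearning* reverses as few synapses of $\mathbf w_1$ as are needed to store $A_2$. It is the discrete counterpart of orthogonal projection.

**Threshold Networks.** These have standard gaussian inputs and $K$ hidden units. Unit $l$ has $m$ synapses on a set $R_l$ of input lines, its receptive field, so that $n=Km$. We regard its weights as a vector $\mathbf w^l$ supported on $R_l$, and put

$$h_l(\mathbf w,\mathbf x)=\mathbf w^l\cdot\mathbf x/\sqrt m,\qquad f_{\mathbf w}(\mathbf x)=F(\operatorname{sgn}h_1,\dots,\operatorname{sgn}h_K).$$

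The readout $F$ is any fixed Boolean function and is not subject to forgetting. Unit $l$ is *pivotal* if, given the states of the other units, its state changes the output. Let $I$ be the minimum over $l$ of the probability that unit $l$ is pivotal when the other states are uniformly random. We assume that $I>0$. The binary perceptron has $K=I=1$.

**The Halving Rule.** Suppose that at most $\varepsilon m$ synapses of each unit have been reversed. Define

$$L_s=\log(em/s),\qquad \tau_s=4\sqrt{sL_s/m}.$$

Start with $\mathbf u=\mathbf w_1$ and $s=\lfloor\varepsilon m\rfloor$, and repeat the following steps while $s\ge1$.

1. Assign $(\mathbf x_i,d_i)\in A_2$ to unit $l$ if $l$ is the only unit with $|h_l(\mathbf u,\mathbf x_i)|\le3\tau_s$ and $l$ is pivotal. Let $t_i=\pm1$ be the state of unit $l$ that would give the output $d_i$.

2. For each $l$, find $\mathbf z^l$ that minimizes, to within $Ks\tau_s$, the error
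$$E_l(\mathbf z)=\sum_{i\text{ assigned to }l}\big(-t_i\,\mathbf z\cdot\mathbf x_i/\sqrt m\big)_+ \tag{2.1}$$
over all $\mathbf z\in[-1,1]^{R_l}$ with $\mathbf z\cdot\mathbf u^l\ge m-2s$. Here $y_+=\max(y,0)$.

3. Replace each $\mathbf u^l$ by $\operatorname{sgn}\mathbf z^l$, and replace $s$ by $\lfloor s/2\rfloor$.

The final $\mathbf u$ is $\mathbf w_2$. Step 2 can be done by projected subgradient descent. Each descent step is the batch perceptron rule, and each projection clips the weights after a uniform pull toward $\mathbf u^l$.

## 3 Results

We state four theorems and prove them in the appendixes. Theorem 1 applies to any architecture but ignores computation. Theorem 2, the main result, concerns the halving rule.

Call a network *$(c,a)$-distributed*, where $c>0$ and $0\le a<1$, if

$$\theta(\mathbf w,\mathbf w')\ge c\,(s/n)^a \tag{3.1}$$

whenever $\pi(\mathbf w)>0$ and $\mathbf w'$ differs from $\mathbf w$ in $s$ synapses, $1\le s\le cn$. A look-up table with one synapse for each of $n$ equally likely inputs has $\theta=s/n$. This is the excluded exponent $a=1$, and such a table shows no FLL between different inputs.

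**Theorem 1.** *For every $c>0$, $0\le a<1$, and $\beta>0$, there is $\varepsilon>0$ with the following property. Let a network be $(c,a)$-distributed, and let $n_2\ge\beta n$. Outside an event of probability at most*

$$e\,n\sqrt{n_2}\,\exp\{-c\,n_2/(4n^a)\},$$

*if storage succeeds, then minimal-change relearning returns $\mathbf w_0$ from every $\mathbf w_1$ with at most $\varepsilon n$ reversed synapses.*

Threshold networks with disjoint receptive fields satisfy equation 3.1 with $a=1/2$, both for fixed $K$ and for a majority readout of any odd width (see section A.3).

The recovery is not vacuous. If $A_1$ is random and $s\le cn$ synapses are reversed without reference to it, then lemma 2 shows that at least a fraction $c(s/n)^a/4$ of $A_1$ is forgotten, with high probability when $n_1$ is of order $n$.

**Theorem 2.** *Consider a threshold network. Let $n_2\le n$, $0<\varepsilon\le1/2$, and $\Lambda=\log(e/\varepsilon)$. Assume one of the following.*

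*(a) The receptive fields are disjoint, and*

$$\frac{n_2}{n}\ge\frac CI\sqrt\varepsilon\,\Lambda\,\exp\big(32K\sqrt{\varepsilon\Lambda}\big), \tag{3.2}$$

*where $C$ is a sufficiently large absolute constant.*

*(b) The receptive fields are arbitrary, the matrix $Q=(\mathbf w^j\cdot\mathbf w^l/m)_{j,l}$ has all eigenvalues at least $\kappa>0$ whenever $\pi(\mathbf w)>0$, and*

$$n_2/n\ge C(K,\kappa)\sqrt\varepsilon\,\Lambda, \tag{3.3}$$

*where $C(K,\kappa)$ is sufficiently large.*

*Outside an event of probability at most $1/n$, if storage succeeds, then the halving rule returns $\mathbf w_0$, in polynomially many arithmetic operations, from every $\mathbf w_1$ with at most $\varepsilon m$ reversed synapses per unit. Moreover, $A_2$ can then be replaced by a subset of $O(Kn\varepsilon\Lambda)$ associations that depends on $\mathbf w_0$ but not on $\mathbf w_1$.*

For fixed $K$, the right-hand sides of equations 3.2 and 3.3 tend to zero with $\varepsilon$. Thus any fixed ratio $n_2/n>0$ repairs a fixed proportion of damaged synapses.

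The only restriction on the total load is that storage succeeds. Because the conclusion holds for all $\mathbf w_1$ at once, the cause of forgetting is irrelevant. In linear networks, by contrast, replacing drift by decay makes FLL negative (Stone & Jupp, 2008).

The next theorem shows that a small proportion of reversed synapses can mean almost total forgetting. Here we use isotropic noise, after which each synapse settles into its nearer stable state: $\mathbf w_1=\operatorname{sgn}(\mathbf w_0+\sigma\mathbf v)$, with $\mathbf v$ standard gaussian. A *parity network* has disjoint receptive fields, and its output is the product of the hidden states.

**Theorem 3.** *Fix $\alpha,\beta,\eta\in(0,1)$. There are $K$, $\sigma>0$, and $\gamma>0$ such that the following holds. Give the parity network the uniform prior and $k=\lfloor\alpha n\rfloor$ random associations, and let $A_2$ be the first $\lceil\beta k\rceil$ of them. With probability tending to one as $n\to\infty$:*

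1. *All $k$ associations are stored.*
2. *After forgetting, the proportion of $A_1$ recalled correctly is within $\eta$ of $1/2$.*
3. *After the halving rule is applied to $A_2$, all of $A_1$ is recalled correctly.*
4. *If forgetting and relearning are repeated $\lfloor e^{\gamma n}\rfloor$ times, with fresh noise and the same $A_2$, recovery is complete every time.*

For example, a sufficiently large network can store $0.99n$ associations, fall to at most 51% correct, and return to 100% correct after relearning 1% of them. The load is essentially optimal, because the expected number of binary weight vectors that store $k$ random associations is $2^{n-k}$.

**Theorem 4.** *Consider a threshold network with disjoint receptive fields, $m\ge2$, real weights, and a standard gaussian prior. Let $A_1$ be random, and let $\mathbf w_1=\mathbf w_0+\sigma\mathbf v$ with $\sigma>0$. For each $B>0$ there is $c_B>0$ such that, with $\theta_0=c_BI\min(\sigma,1)$, every relearning rule satisfies*

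$$P\big(Z\ge e^{-Bn}\text{ and }\mathbf w_2\text{ makes fewer than }\theta_0n_1/4\text{ errors on }A_1\big)\le2e^{-n}+e\sqrt{n_1}\,e^{-\theta_0n_1/16}.$$

The condition $Z\ge e^{-Bn}$ says that the network is not on the verge of exhausting its capacity. Appendix C shows that it holds with $B=1$, with probability tending to one, for the continuous version of the network in theorem 3. With the same architecture, load, and noise, binary synapses therefore allow complete recovery, whereas continuous synapses leave a fixed proportion of errors under every rule.

## 4 Discussion

Theorems 1 to 3 show that the stored associations can serve as error-correcting checks on the weights that store them. Nothing has to be added for this purpose, unlike schemes that impose coding constraints on the weights (Lu, Cho, Jin, & Xu, 2026). Exactness matters because errors cannot then accumulate, so practicing one fixed subset maintains associations that are never practiced. Together with theorem 4, this suggests a computational role for all-or-none synapses (O'Connor, Wittenberg, & Wang, 2005).

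The small subset in theorem 2 consists of associations that lie close to a decision boundary. This recalls the finding of Plaut (1996) that retraining a damaged network on atypical items gives more transfer.

Our main assumption is that $\mathbf w_0$ is sampled from the solutions. Relearning is efficient, but we give no efficient method for the original learning. For perceptrons, stable and online algorithms cannot reliably find isolated solutions (Gong, Huang, Li, & Sellke, 2026; Li & Schoenbach, 2026).

This assumption can be dropped if the targets in $A_2$ are the network's own responses to fresh inputs, as in pseudorehearsal (Robins, 1995). Theorems 1 and 2 then hold however $\mathbf w_0$ was chosen from the support of $\pi$ (see section A.1). The other limitations are that our constants make $\varepsilon$ very small and that theorem 2 does not cover forgetting in the readout or arbitrarily wide networks at fixed $\varepsilon$.

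**Relation to Frozen Solutions.** Typical solutions of the binary perceptron were predicted to be isolated (Krauth & Mézard, 1989; Huang & Kabashima, 2014). This was proved for the symmetric perceptron by Perkins and Xu (2021) and Abbe, Li, and Sly (2021), and for a general class of perceptrons and input distributions by Gong and Li (2026).

The last is the closest earlier work. The idea behind lemma 1, that adding a constraint can only reduce $Z$ and so the FKG inequality applies, is theirs. Theorem 1 carries that argument over to arbitrary architectures. Isolation, however, gives no way of finding a solution. To our knowledge, theorem 2 is the first proof that a typical solution can be recovered in polynomial time from damage of linear size, even for one unit with all associations available.

**Relation to Generalization.** If $A_1$ is random, a network trained only on $A_2$ performs at chance on it. Our setting therefore differs from perfect generalization with binary synapses (Györgyi, 1990), where a teacher generates the targets.

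Lemma 1 nevertheless lets us borrow from learning theory, provided that the method tolerates extra correct examples of unknown distribution, as in semirandom models (Blum & Spencer, 1995). Minimizing a hinge error in a shrinking band follows Awasthi, Balcan, and Long (2017). Recovering sparse vectors from signs by linear programming follows Plan and Vershynin (2013). Lemma 4 uses the small-ball method of Mendelson (2015).

## Appendix A: Networks of Any Architecture

We first compare the stored associations with an independent test of the stored weights. We then deduce theorem 1 and verify its hypothesis in two cases.

**A.1 A Comparison with Independent Inputs.** Sets of associations are counted with multiplicity. A family $\mathcal D$ of finite sets is *decreasing* if it contains every subset of each of its members. Let $\Pi_{\mathbf w}$ be the law of a Poisson number, with mean $n_2/2$, of independent inputs $\mathbf x$, each with target $f_{\mathbf w}(\mathbf x)$.

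We use the Harris–FKG inequality: two bounded increasing functions of a Poisson process have nonnegative covariance (Last & Penrose, 2017, theorem 20.4).

**Lemma 1.** *For each $\mathbf w$ in the support of $\pi$, let $\mathcal D_{\mathbf w}$ be decreasing, with $\Pi_{\mathbf w}(\mathcal D_{\mathbf w})\le p$. These families may also depend on $A_1$ and on independent noise. Then*

$$P(Z>0,\ A_2\in\mathcal D_{\mathbf w_0})\le e\sqrt{n_2}\,p.$$

**Proof.** Condition on $A_1$ and the noise. First let the size of $A_2$ be Poisson with mean $n_2$. Any $\mathbf w$ stores a random association with probability $1/2$, independently of the input. Hence $\mathbf w$ stores $A_2$ with probability $e^{-n_2/2}$, and given this event, $A_2$ has law $\Pi_{\mathbf w}$. The probability in question is therefore

$$e^{-n_2/2}\int_{\{\mathbf w\text{ stores }A_1\}}\mathrm E_{\Pi_{\mathbf w}}\big[\mathbf 1_{\mathcal D_{\mathbf w}}/Z\big]\,\pi(d\mathbf w). \tag{A.1}$$

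Adding an association cannot increase $Z$, so $1/Z$ is increasing. The Harris–FKG inequality, applied to $\min(1/Z,M)$ with $M\to\infty$, gives

$$\mathrm E_{\Pi_{\mathbf w}}[\mathbf 1_{\mathcal D_{\mathbf w}}/Z]\le p\,\mathrm E_{\Pi_{\mathbf w}}[1/Z].$$

Without the indicator, expression A.1 equals $P(Z>0)\le1$. With it, the expression is thus at most $p$.

Finally, condition on the Poisson size being exactly $n_2$. By Stirling's bound, this event has probability at least $1/(e\sqrt{n_2})$. ∎

Suppose instead that $A_2$ consists of $n_2$ fresh inputs labeled by a given $\mathbf w_0$. A Poisson variable with mean $n_2/2$ is at most $n_2$ with probability at least $1/2$, so $P(A_2\in\mathcal D_{\mathbf w_0})\le2p$ directly. This justifies the remark on pseudorehearsal in section 4.

**Lemma 2.** *Let $A_1$ be random, and let $\mathbf w'$ be computed from $\mathbf w_0$, $A_2$, and independent noise. The probability that storage succeeds, that $\theta(\mathbf w_0,\mathbf w')\ge\theta_0$, and that $\mathbf w'$ makes fewer than $\theta_0n_1/4$ errors on $A_1$ is at most $e\sqrt{n_1}\,e^{-\theta_0n_1/16}$.*

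**Proof.** Apply lemma 1 with $A_1$ and $A_2$ exchanged. Given $A_2$ and the noise, $\mathbf w'$ is a function $\mathbf w'(\mathbf w)$ of the stored vector. If $\theta(\mathbf w,\mathbf w'(\mathbf w))\ge\theta_0$, let $\mathcal D_{\mathbf w}$ consist of the sets on which $\mathbf w'(\mathbf w)$ makes fewer than $\theta_0n_1/4$ errors. Otherwise let it be empty.

In the first case the number of errors under $\Pi_{\mathbf w}$ is Poisson with mean $\mu\ge\theta_0n_1/2$. Such a variable is at most $\mu/2$ with probability at most $e^{-\mu/8}$. ∎

**A.2 Minimal-Change Relearning.** Choose $\varepsilon\le c/2$ so that $t^{1-a}\log(e/t)\le c\beta/4$ for $0<t\le2\varepsilon$. Let $\mathcal D_{\mathbf w}$ consist of the sets that are stored by some $\mathbf w'\ne\mathbf w$ within Hamming distance $2\varepsilon n$ of $\mathbf w$. This family is decreasing.

Under $\Pi_{\mathbf w}$, a given $\mathbf w'$ makes no error with probability $\exp\{-n_2\theta(\mathbf w,\mathbf w')/2\}$. Hence

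$$\Pi_{\mathbf w}(\mathcal D_{\mathbf w})\le\sum_{1\le s\le2\varepsilon n}\exp\Big\{s\log\frac{en}s-\frac{cn_2}2\Big(\frac sn\Big)^a\Big\}\le n\exp\Big\{-\frac{cn_2}{4n^a}\Big\}.$$

Since $\mathbf w_0$ stores $A_2$, minimal-change relearning reverses at most $\varepsilon n$ synapses of $\mathbf w_1$. Thus $\mathbf w_2$ is within distance $2\varepsilon n$ of $\mathbf w_0$, and it equals $\mathbf w_0$ unless $A_2\in\mathcal D_{\mathbf w_0}$. Lemma 1 now gives **theorem 1**.

**A.3 Examples.** Suppose that the receptive fields are disjoint, and let $\pi\theta_l$ be the angle between $\mathbf w^l$ and $\mathbf w'^l$ (in angles, $\pi$ is the usual constant). The units change state independently with probabilities $\theta_l$. The changes are independent of the original states, which are uniform.

Condition on inputs to the other units that make $l$ pivotal for $\mathbf w$. The two outputs then disagree with probability $\theta_l$, $1-\theta_l$, or $1/2$. Therefore

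$$\theta(\mathbf w,\mathbf w')\ge I\min(\theta_l,1-\theta_l)\quad\text{for every }l. \tag{A.2}$$

If a fraction $\delta_l$ of the binary synapses of unit $l$ is reversed, then

$$\theta_l=(2/\pi)\arcsin\sqrt{\delta_l}\ge(2/\pi)\sqrt{\delta_l}. \tag{A.3}$$

Put $\delta=s/n$. If $\delta\le1/(2K)$, some unit has $\delta\le\delta_l\le1/2$. So equation 3.1 holds with $a=1/2$ and $c=\min\{2I/\pi,1/(2K)\}$.

For a majority readout with $K$ odd, $c$ can be taken independent of $K$. Write $\gtrsim$ for inequality up to an absolute factor. Suppose that $J\ge1$ units change state, and let $U$ and $V$ be the sums of the original states of the changed and unchanged units. The output changes if $|U|>|V|$.

The Paley–Zygmund inequality gives $P(|U|\ge\sqrt J/2)\ge3/16$. Since $U$ and $V$ have opposite parity, the central binomial estimate gives $P(|V|<|U|\mid U)\gtrsim\min(1,|U|/\sqrt K)$. Averaging over $J$ gives $\theta\gtrsim\mathrm E\sqrt{J/K}$.

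By equation A.3, $\mu=\mathrm EJ\gtrsim\max(\sqrt{K\delta},K\delta)$. Hölder's inequality and $\mathrm EJ^2\le\mu+\mu^2$ give $\mathrm E\sqrt J\ge\mu/\sqrt{1+\mu}\gtrsim\sqrt{K\delta}$. Hence $\theta\gtrsim\sqrt\delta$.

## Appendix B: Analysis of the Halving Rule

We show that few associations can mislead the rule, so that the stored weights have small error $E_l$. We then show that every feasible vector far from the stored weights has larger error.

Since $n_2\le n$, taking the constants in equations 3.2 and 3.3 large forces $\varepsilon$ to be as small as we need below, and forces $K\varepsilon\le1$. In case (a), the latter follows from $\sqrt\varepsilon\exp(32K\sqrt\varepsilon)\le1$.

We may assume that $\varepsilon m\ge1$, since otherwise no synapse is reversed. Then $K\le m$ and $n\le m^2$. Throughout, $1\le s\le\varepsilon m$. Since $sL_s$ increases with $s$,

$$sL_s\ge\log(em),\qquad\tau_s\le\tau_*:=4\sqrt{\varepsilon\Lambda}.$$

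**B.1 Few Inputs Are Misleading.**

**Lemma 3.** *With probability at least $1-1/(2n)$, the inputs of $A_2$ satisfy*

$$\sum_i\big(|\boldsymbol\Delta\cdot\mathbf x_i|/\sqrt m-\tau_s\big)_+\le2s\tau_s \tag{B.1}$$

*for all $l$, all $s$, and all $\boldsymbol\Delta\in\{0,\pm2\}^{R_l}$ with at most $s$ nonzero entries.*

**Proof.** The variable $Y=|\boldsymbol\Delta\cdot\mathbf x|/\sqrt m$ is the modulus of a centered gaussian with variance at most $\nu^2=4s/m$. Put $\lambda=\tau_s/\nu^2$, so that $\lambda\tau_s=4L_s$. Then

$$\mathrm Ee^{\lambda(Y-\tau_s)_+}\le1+2e^{\lambda^2\nu^2/2-\lambda\tau_s}=1+2e^{-2L_s}.$$

Since $n_2\le Km\le m^2/s$, we have $2n_2e^{-2L_s}\le s$. By Markov's inequality, equation B.1 fails for a given $\boldsymbol\Delta$ with probability at most $e^{s-8sL_s}$.

There are at most $(2em/s)^s\le e^{2sL_s}$ choices of $\boldsymbol\Delta$. Each pair $(l,s)$ therefore fails with probability at most $e^{-5sL_s}\le(em)^{-5}$, and there are at most $n\le m^2$ pairs. ∎

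**B.2 Many Inputs Are Informative.** Fix $\mathbf w$ with $\pi(\mathbf w)>0$, a unit $l$, and $s$. Put

$$b=\sqrt{s/(2m)},\qquad S=\{\boldsymbol\xi\in\mathbb R^{R_l}:\|\boldsymbol\xi\|_2=1,\ \|\boldsymbol\xi\|_1\le\sqrt{32s}\}.$$

Superscripts $\parallel$ and $\perp$ denote projection onto the span of $\mathbf w^1,\dots,\mathbf w^K$ and onto its orthogonal complement.

Call $\mathbf x$ a *witness* if, under $\mathbf w$, unit $l$ is pivotal, $|h_l|\le b$, and $|h_j|>5\tau_*$ for all $j\ne l$. In case (b), we also require $1\le|h_j|\le2$ for $j\ne l$. Being a witness depends only on $\mathbf x^\parallel$. We claim that

$$P(\mathbf x\text{ is a witness})\ge pb,\qquad|\boldsymbol\xi\cdot\mathbf x^\parallel|\le1,\qquad\|\boldsymbol\xi^\perp\|_2\ge1/2 \tag{B.2}$$

for all witnesses $\mathbf x$ and all $\boldsymbol\xi\in S$, with $p$ given below. Note that $|\boldsymbol\xi\cdot\mathbf w^j|/\sqrt m\le\sqrt{32\varepsilon}$ for every $j$.

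*Case (a).* The $h_j$ are independent standard gaussians, and their signs are independent of their moduli. We have $P(|h_l|\le b)\ge0.4b$. For small $\varepsilon$, we also have $P(|h_j|>5\tau_*)\ge1-4\tau_*\ge e^{-8\tau_*}$. So we can take

$$p=0.4\,I\exp(-32K\sqrt{\varepsilon\Lambda}).$$

The vector $\boldsymbol\xi^\parallel$ is a multiple of $\mathbf w^l$ with norm at most $\sqrt{32\varepsilon}$, and $|h_l|\le1$. This gives the other two bounds.

*Case (b).* Take $\varepsilon$ small enough that $5\tau_*<1$. On $[-2,2]^K$ the density of $\mathbf h=(h_1,\dots,h_K)$ is at least $(2\pi)^{-K/2}e^{-2K/\kappa}$. Some sign pattern makes $l$ pivotal, so this constant serves as $p$. Also,

$$\|\mathbf x^\parallel\|_2^2=\mathbf h^TQ^{-1}\mathbf h\le4K/\kappa,\qquad\|\boldsymbol\xi^\parallel\|_2^2\le32K\varepsilon/\kappa,$$

which gives the other two bounds for small $\varepsilon$.

In either case, the hypothesis of theorem 2 yields

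$$p\,n_2\ge C_2\,n\sqrt\varepsilon\,\Lambda, \tag{B.3}$$

where the absolute constant $C_2$ can be made as large as we wish.

For a witness, put $\mathbf g=-\operatorname{sgn}(h_l)\,\mathbf x^\perp$. Let $\psi(y)=\min\{(y-2)_+,1\}$ and $N=\lceil C_1KsL_s\rceil$, where $C_1$ is a large absolute constant.

**Lemma 4.** *With $\Pi_{\mathbf w}$-probability at least $1-2n^{-5}$, there are $N$ witnesses such that*

$$\sum_{i=1}^N\psi(\boldsymbol\xi\cdot\mathbf g_i)\ge70Ks\sqrt{L_s}\quad\text{for all }\boldsymbol\xi\in S. \tag{B.4}$$

**Proof.** The number of witnesses is Poisson with mean at least $n_2pb/2$. For $\varepsilon\le1/e$ we have $\sqrt{s/m}\,L_s\le\sqrt\varepsilon\Lambda$. By equation B.3, the mean is therefore at least $2N$ if $C_2\ge12C_1$. So there are at least $N$ witnesses, except with probability $e^{-N/4}$.

Choose $N$ of them at random. Their vectors $\mathbf g_i$ are independent standard gaussians in the orthogonal complement of the $\mathbf w^j$. By equation B.2,

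$$\mathrm E\psi(\boldsymbol\xi\cdot\mathbf g_i)\ge c_1,$$

where $c_1$ is the probability that a standard gaussian exceeds 6.

Let $\mathbf G$ be standard gaussian on $\mathbb R^{R_l}$, and put $t=\sqrt{2L_s}$. For $\boldsymbol\xi\in S$,

$$|\boldsymbol\xi\cdot\mathbf G|\le t\|\boldsymbol\xi\|_1+\Big(\sum_j(|G_j|-t)_+^2\Big)^{1/2}.$$

Since $\mathrm E(|G_j|-t)_+^2\le e^{-t^2/2}\le s/m$, it follows that $\mathrm E\sup_S|\boldsymbol\xi\cdot\mathbf G|\le9\sqrt{sL_s}$. By Jensen's inequality, the same bound holds for the projected gaussians $\mathbf g_i$.

The function $\psi$ is 1-Lipschitz and $\psi(0)=0$. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, theorem 4.12) each cost a factor of 2, and give

$$\mathrm E\sup_{\boldsymbol\xi\in S}\Big|\sum_{i=1}^N\big\{\psi(\boldsymbol\xi\cdot\mathbf g_i)-\mathrm E\psi(\boldsymbol\xi\cdot\mathbf g_i)\big\}\Big|\le4\sqrt N\,\mathrm E\sup_{\boldsymbol\xi\in S}|\boldsymbol\xi\cdot\mathbf g_1|\le36\sqrt{NsL_s}.$$

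For large $C_1$, this is at most $c_1N/4$. The supremum on the left is a $\sqrt N$-Lipschitz function of $(\mathbf g_1,\dots,\mathbf g_N)$. By gaussian concentration, it exceeds $c_1N/2$ with probability at most $e^{-c_1^2N/32}$.

Otherwise the sum in equation B.4 is at least $c_1N/2\ge70Ks\sqrt{L_s}$. Since $N\ge C_1\log(em)$, each of the two failure probabilities is at most $n^{-5}$ for large $C_1$. ∎

Let $\mathcal D_{\mathbf w}$ consist of the sets that lack such witnesses for some pair $(l,s)$. This family is decreasing, and $\Pi_{\mathbf w}(\mathcal D_{\mathbf w})\le2n^{-4}$. We now apply lemmas 1 and 3. Outside an event of probability

$$2e\,n^{-7/2}+1/(2n)\le1/n,$$

successful storage implies that equations B.1 and B.4 hold for $\mathbf w=\mathbf w_0$ and all $(l,s)$. The rest of the proof is deterministic.

**B.3 Each Round Halves the Damage.** Write $\mathbf w=\mathbf w_0$ and $\tau=\tau_s$. Suppose that $\mathbf u$ differs from $\mathbf w$ in at most $s$ synapses of each unit. Put

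$$Y_{ij}=|h_j(\mathbf u,\mathbf x_i)-h_j(\mathbf w,\mathbf x_i)|,$$

and call association $i$ *misleading* if $Y_{ij}>2\tau$ for some $j$. By equation B.1, at most $2Ks$ associations are misleading.

*The stored weights have small error.* The vector $\mathbf w^l$ is feasible in step 2. Let $i$ be assigned to $l$.

If $i$ is not misleading, then the other units have the same states under $\mathbf u$ and $\mathbf w$. Since $\mathbf w$ stores the association, $t_i=\operatorname{sgn}h_l(\mathbf w,\mathbf x_i)$, and $i$ contributes nothing to $E_l(\mathbf w^l)$.

If $i$ is misleading, it contributes at most $3\tau+Y_{il}\le4\tau+(Y_{il}-\tau)_+$. Using equation B.1 again,

$$E_l(\mathbf w^l)\le8Ks\tau+2s\tau\le10Ks\tau,\qquad\text{so}\qquad E_l(\mathbf z^l)\le11Ks\tau. \tag{B.5}$$

*Distant vectors have large error.* Suppose that $\|\mathbf z^l-\mathbf w^l\|_2\ge\sqrt{s/2}$. The segment from $\mathbf w^l$ to $\mathbf z^l$ then contains a feasible point $\mathbf z=\mathbf w^l+\sqrt{s/2}\,\boldsymbol\xi$ with $\|\boldsymbol\xi\|_2=1$. By convexity, equation B.5, and $\tau=4b\sqrt{2L_s}$,

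$$E_l(\mathbf z)\le11Ks\tau<63\,bKs\sqrt{L_s}. \tag{B.6}$$

Every feasible point satisfies $\|\mathbf z-\mathbf u^l\|_1=m-\mathbf z\cdot\mathbf u^l\le2s$. Hence $\|\mathbf z-\mathbf w^l\|_1\le4s$, and so $\boldsymbol\xi\in S$.

Consider a witness that is not misleading. Under $\mathbf u$ it has $|h_l|\le b+2\tau\le3\tau$. For $j\ne l$ it has $|h_j|>5\tau_*-2\tau\ge3\tau$, with the same sign as under $\mathbf w$. It is therefore assigned to $l$, with $t_i=\operatorname{sgn}h_l(\mathbf w,\mathbf x_i)$. By equation B.2,

$$-t_i\,\mathbf z\cdot\mathbf x_i/\sqrt m=-|h_l(\mathbf w,\mathbf x_i)|-b\,t_i\,\boldsymbol\xi\cdot\mathbf x_i^\parallel+b\,\boldsymbol\xi\cdot\mathbf g_i\ge b\,(\boldsymbol\xi\cdot\mathbf g_i-2).$$

This witness thus contributes at least $b\,\psi(\boldsymbol\xi\cdot\mathbf g_i)$ to $E_l(\mathbf z)$. All other terms of $E_l$ are nonnegative, and $\psi\le1$. Equation B.4 therefore gives

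$$E_l(\mathbf z)\ge b\,(70Ks\sqrt{L_s}-2Ks)\ge68\,bKs\sqrt{L_s},$$

which contradicts equation B.6.

Hence $\|\mathbf z^l-\mathbf w^l\|_2^2<s/2$. Each coordinate that is rounded to the wrong sign contributes at least 1 to this squared distance. After step 3, every unit therefore has at most $\lfloor s/2\rfloor$ wrong synapses. By induction, the rule ends at $\mathbf w_0$.

**B.4 Cost.** For a convex $G$-Lipschitz function on a convex set of diameter $D$, projected subgradient descent with averaging reaches accuracy $\zeta$ in $\lceil(GD/\zeta)^2\rceil$ steps (Bubeck, 2015, theorem 3.2).

Equation B.1 with $s=1$ bounds every input coordinate in a receptive field by $6\sqrt{\log(em)}$. Thus $G\le6n\sqrt{\log(em)}$, $D\le2\sqrt m$, and $\zeta=Ks\tau_s\ge4/\sqrt m$. Each projection is onto a box cut by one half-space and can be computed by sorting. There are at most $1+\log_2m$ rounds, so the total cost is polynomial.

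Finally, section B.3 remains valid if $A_2$ is replaced by the union of the witness sets for those values of $s$ that the rule visits. These values decrease geometrically, so the union has size

$$O\Big(K^2\sum_ssL_s\Big)=O(K^2\varepsilon m\Lambda)=O(Kn\varepsilon\Lambda).$$

This proves **theorem 2**.

## Appendix C: From Chance to Perfect Recall

**C.1 Storage.** The capacity of binary parity networks was studied by Barkai and Kanter (1991). We prove what we need by a standard second moment argument, which covers both the uniform binary prior and the gaussian prior.

We have $\mathrm EZ=2^{-k}$. Draw $\mathbf w$ and $\mathbf w'$ independently from the prior, and let $q_l$ be the cosine of the angle between $\mathbf w^l$ and $\mathbf w'^l$. Both vectors store a random association with probability $(1+\prod_l\rho_l)/4$, where $\rho_l=(2/\pi)\arcsin q_l$. The $q_l$ are independent copies of a variable $q$, and $|\rho_l|\le|q_l|$. By convexity of $\log(1+e^y)$,

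$$\frac{\mathrm EZ^2}{(\mathrm EZ)^2}=\mathrm E\Big(1+\prod_l\rho_l\Big)^k\le\mathrm E\prod_l(1+|q_l|^K)^{k/K}\le\big\{\mathrm E(1+|q|^K)^{\alpha m}\big\}^K. \tag{C.1}$$

Since $\alpha<1$, there is $q_0<1$, depending only on $\alpha$, such that $P(|q|>q_0)=o(2^{-\alpha m})$. For binary weights this follows from the entropy bound on binomial tails. For gaussian weights it follows because the density of $q$ is proportional to $(1-q^2)^{(m-3)/2}$. The region $|q|>q_0$ thus contributes $o(1)$ to the last expectation.

Take $K\ge3$ large enough that $q_0^{K-2}\le1/8$. On $|q|\le q_0$ we then have $(1+|q|^K)^{\alpha m}\le e^{mq^2/8}$. Under both priors, $P(|q|>t)\le2e^{-mt^2/2}$. Hence this upper bound is uniformly integrable, and $m|q|^K\to0$ in probability. The right-hand side of equation C.1 therefore tends to 1, and

$$\mathrm E|2^kZ-1|\to0. \tag{C.2}$$

This proves part 1 of theorem 3. It also shows that $Z\ge e^{-n}$ with probability tending to one.

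Consider the alternative experiment in which $\mathbf w_0$ is drawn from the prior and then labels $k$ independent inputs. There the law of $A$ has density $2^kZ$ with respect to its true law, and the law of $\mathbf w_0$ given $A$ is unchanged. By equation C.2, the two experiments are within $o(1)$ in total variation.

**C.2 Forgetting and Relearning.** Put $\lambda=2\log(1/\eta)$ and $K=\lceil\lambda/\sqrt\varepsilon\rceil$. Parity has $I=1$, so the right-hand side of equation 3.2 is at most

$$C\sqrt\varepsilon\,\Lambda\exp\{32(\lambda+1)\sqrt\Lambda\},$$

which tends to zero with $\varepsilon$. Fix $\varepsilon\le1/2$ so small that this is at most $\alpha\beta/2$ and that $K$ is large enough for section C.1. Choose $\sigma$ so that each synapse is reversed with probability $\varepsilon/2$.

With probability tending to one, every unit has a reversed fraction $\delta_l\in[\varepsilon/4,\varepsilon]$. Equation A.3 then gives $0\le1-2\theta_l\le1-\sqrt\varepsilon/2$, and so

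$$0\le1-2\theta(\mathbf w_0,\mathbf w_1)=\prod_l(1-2\theta_l)\le e^{-\lambda/2}=\eta.$$

In the alternative experiment, the errors on $A_1$ are independent given $\mathbf w_0$ and $\mathbf w_1$, and each has probability $\theta(\mathbf w_0,\mathbf w_1)$. The law of large numbers gives part 2 there, and equation C.2 transfers it to the true experiment.

The conclusion of theorem 2 covers all $\mathbf w_1$ simultaneously. Once it holds, a cycle can fail only if some unit suffers more than $\varepsilon m$ reversals. By Chernoff's bound, this has probability at most $Ke^{-\varepsilon m/6}$ per cycle. A union bound with $\gamma=\varepsilon/(12K)$ gives parts 3 and 4. This proves **theorem 3**.

## Appendix D: Continuous Synapses

We show that no rule can locate the stored weights accurately, and then apply lemma 2. Put

$$\varsigma^2=\frac{\sigma^2}{1+\sigma^2},\qquad M=4B+6,\qquad\phi=\frac{\varsigma\,e^{-2(B+1)}}{\sqrt{2eM}}.$$

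Let $H$ be the event that, for every $l$, the vector $\mathbf w_2^l$ is nonzero and the lines spanned by $\mathbf w_2^l$ and $\mathbf w_0^l$ meet at an angle of at most $\phi$.

Let $P'$ describe the experiment in which $\mathbf w_0$ is drawn from the prior independently of $A$. Where storage succeeds, the true law has density at most $1/Z$ with respect to $P'$. Therefore

$$P(H,\ Z\ge e^{-Bn})\le e^{Bn}P'(H). \tag{D.1}$$

Markov's inequality gives

$$P'(\|\mathbf w_0\|_2^2>Mn)\le2^{n/2}e^{-Mn/4}\le e^{-(B+1)n}.$$

Suppose that $H$ holds and $\|\mathbf w_0\|_2^2\le Mn$. Then $\mathbf w_0$ is within distance $\phi\sqrt{Mn}$ of the $K$-dimensional subspace spanned by the $\mathbf w_2^l$.

Under $P'$, condition on $\mathbf w_1$, $A$, and any randomness used by the rule. The subspace is then fixed, and $\mathbf w_0$ is gaussian with covariance $\varsigma^2$ times the identity. Its squared distance from the subspace is $\varsigma^2$ times a noncentral chi-squared variable with $r=n-K\ge n/2$ degrees of freedom.

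For $t<1$, such a variable is at most $tr$ with probability at most $(et)^{r/2}$. Taking $t=2M\phi^2/\varsigma^2=e^{-4(B+1)-1}$ bounds the probability by $e^{-(B+1)n}$. Hence the left-hand side of equation D.1 is at most $2e^{-n}$.

If $H$ fails, equation A.2 gives $\theta(\mathbf w_0,\mathbf w_2)\ge I\phi/\pi$. A unit with zero weights has a constant state, and counts as $\theta_l=1/2$ in that equation. Since $\varsigma\ge\min(\sigma,1)/\sqrt2$, we have $I\phi/\pi\ge\theta_0$ for a suitable $c_B>0$. Lemma 2 with $\mathbf w'=\mathbf w_2$ now proves **theorem 4**.

## References

Abbe, E., Li, S., & Sly, A. (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*.

Awasthi, P., Balcan, M.-F., & Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM, 63*(6).

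Barkai, E., & Kanter, I. (1991). Storage capacity of a multilayer neural network with binary weights. *Europhysics Letters, 14*, 107–112.

Blum, A., & Spencer, J. (1995). Coloring random and semi-random k-colorable graphs. *Journal of Algorithms, 19*, 204–234.

Bubeck, S. (2015). Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning, 8*, 231–357.

Deeb, A., & Roger, F. (2024). *Do unlearning methods remove information from language model weights?* arXiv:2410.08827.

Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A, 21*, 257–270.

Gong, S., Huang, B., Li, S., & Sellke, M. (2026). *Stable algorithms cannot reliably find isolated perceptron solutions.* arXiv:2604.00328.

Gong, S., & Li, S. (2026). *Strong freezing in binary perceptron models.* arXiv:2610.06275.

Györgyi, G. (1990). First-order transition to perfect generalization in a neural network with binary synapses. *Physical Review A, 41*, 7097–7100.

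Hinton, G. E., & Plaut, D. C. (1987). Using fast weights to deblur old memories. In *Proceedings of the Ninth Annual Conference of the Cognitive Science Society* (pp. 177–186).

Huang, H., & Kabashima, Y. (2014). Origin of the computational hardness for learning with binary synapses. *Physical Review E, 90*, 052813.

Krauth, W., & Mézard, M. (1989). Storage capacity of memory networks with binary couplings. *Journal de Physique, 50*, 3057–3066.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson process.* Cambridge: Cambridge University Press.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces.* Berlin: Springer.

Li, S., & Schoenbach, G. (2026). *Online algorithms cannot find isolated perceptron solutions.* arXiv:2611.03397.

Lu, Z., Cho, M., Jin, Q., & Xu, W. (2026). *Repair brain damage: Real-numbered error correction code for neural network.* arXiv:2602.00076.

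Mendelson, S. (2015). Learning without concentration. *Journal of the ACM, 62*(3).

O'Connor, D. H., Wittenberg, G. M., & Wang, S. S.-H. (2005). Graded bidirectional synaptic plasticity is composed of switch-like unitary events. *Proceedings of the National Academy of Sciences, 102*, 9679–9684.

Perkins, W., & Xu, C. (2021). Frozen 1-RSB structure of the symmetric Ising perceptron. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Plan, Y., & Vershynin, R. (2013). One-bit compressed sensing by linear programming. *Communications on Pure and Applied Mathematics, 66*, 1275–1297.

Plaut, D. C. (1996). Relearning after damage in connectionist networks: Toward a theory of rehabilitation. *Brain and Language, 52*, 25–82.

Robins, A. (1995). Catastrophic forgetting, rehearsal and pseudorehearsal. *Connection Science, 7*, 123–146.

Stone, J. V., Hunkin, N. M., & Hornby, A. (2001). Predicting spontaneous recovery of memory. *Nature, 414*, 167–168.

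Stone, J. V., & Jupp, P. E. (2007). Free-lunch learning: Modeling spontaneous recovery of memory. *Neural Computation, 19*, 194–217.

Stone, J. V., & Jupp, P. E. (2008). Falling towards forgetfulness: Synaptic decay prevents spontaneous recovery of memory. *PLoS Computational Biology, 4*(8), e1000143.
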